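# Optimal Dec-POMDP Policies over Bounded Labels Are Almost Always Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each agent of a decentralized partially observable Markov decision process (Dec-POMDP) acts on a label from a fixed finite set, planning is a deterministic control problem over occupancy states. Over an infinite discounted horizon this problem is undecidable, and existing guarantees concern approximations. We prove that it almost always has a finite exact solution. Fix any mixing transition model. Outside a closed set of rewards and discount factors of Hausdorff codimension at least one, every optimal policy from every initial occupancy state is eventually periodic. The infinite-horizon value function then has finitely many linear pieces, and the number of pieces at finite horizons is bounded independently of the horizon. We give an algorithm that finds and certifies the exact solution. After a random perturbation of size $\sigma$, its cost is polynomial in $1/(\sigma\epsilon)$ with probability $1-\epsilon$, with an exponent that depends on the model. In particular, almost every transition-independent Dec-MDP and almost every unobservable MDP has a finite controller that is exactly optimal among all history-dependent policies. Examples show that neither mixing nor the bound on the labels can be dropped.

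## 1. Introduction

Robot teams, sensor networks and stations that share a channel often operate with no fixed deadline and no communication. The Dec-POMDP is the standard model of such teams. Its finite-horizon problem is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). Its discounted infinite-horizon problem is undecidable, even for one agent that observes nothing (Madani, Hanks, & Condon, 2003).

Dibangoye, Amato, Buffet, and Charpillet (2016) recast the finite-horizon problem as a deterministic MDP over *occupancy states*. They proved that its value function is piecewise linear and convex, and that heuristic search solves it in finite time. Their planner replaces private histories by *labels*, and it reached horizons far beyond what the worst case suggests. They observed that a bounded number of labels sufficed in their benchmarks, and they conjectured that the multi-agent tiger problem has a periodic optimal policy.

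A bound on the labels does not by itself produce a finite solution. The best decision rule depends on the occupancy state, which keeps moving, so an optimal policy is an infinite schedule of decision rules. Such a schedule need not repeat, and the problem remains undecidable. This article asks whether exact periodicity is an accident of particular benchmarks or the normal behavior of occupancy-state MDPs.

For the discounted criterion, we show that it is the normal behavior. For **every** mixing transition model, and all rewards and discount factors outside a closed set of codimension at least one, there are an integer $n$ and a map $\varphi$ such that every optimal schedule satisfies

$$d_t=\varphi(d_{t-n},\dots,d_{t-1})\qquad\text{for all }t\ge n. \tag{1}$$

The same map serves all initial occupancy states and all nearby models. For random parameters, the order $n$ has an exponential tail, and no faster decay holds in general. Consequently, piecewise linearity and exact solvability in finite time both extend to the infinite horizon for almost all instances.

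The main obstacle is that an optimal trajectory might approach a tie between two decision rules arbitrarily closely. Any one near-tie is unlikely, but there are too many for a union bound. We overcome this by a counting argument over several scales. If near-optimal schedules are numerous, then many pairs of them share a long past and later separate. Each such pair imposes an unlikely equation on the parameters. This lowers the growth rate of near-optimal schedules by a fixed amount from one scale to the next, until no branching remains.

Section 2 gives the model and discusses earlier work. Section 3 proves the counting theorem, and Section 4 derives the structural and algorithmic results. Section 5 shows the limits of these results.

## 2. Background

This section defines the planning problem and reviews what is known about its exact solutions.

### 2.1 Problem Definition and Notations

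We include the agents' labels in the state.

**Definition 1.** A ***labeled Dec-POMDP*** consists of:

- finite sets $I$ of agents, $S$ of states and $A=\times_i A^i$ of joint actions;
- for each agent $i$, a map $o^i$ that assigns to each state the **label** seen by that agent;
- a transition model $p(s'\mid s,a)$;
- a reward table $r\in\mathbb R^{S\times A}$ and a discount factor $\gamma\in[0,1)$.

A *separable joint decision rule* is a map $d:S\to A$ of the form $d(s)=(d^i(o^i(s)))_{i\in I}$. Let $D$ be the finite set of these maps. A *label policy* is any sequence $(d_0,d_1,\dots)$ in $D$. Its dependence on time is unrestricted. The objective is to maximize $\mathbb E\sum_t\gamma^t r(s_t,a_t)$.

Write $P_d(s,s')=p(s'\mid s,d(s))$. The occupancy state $\xi_t$ is the distribution of $s_t$. It defines a deterministic MDP with transitions $\xi\mapsto\xi P_d$ and rewards $\sum_s\xi(s)r(s,d(s))$. We write $V$ for its optimal value function and $V_T$ for the optimal discounted value over $T$ steps.

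**Definition 2.** The model is ***mixing*** if there are $k\ge1$ and $\kappa\in(0,1)$ such that every product $P_{d_1}\cdots P_{d_k}$ has all entries at least $\kappa$.

Strictly positive transition models are mixing, so almost all transition models are.

**Example 1 (Transition-independent Dec-MDPs).** Here $S=\times_iS^i$, agent $i$ sees $s^i$, and $p(s'\mid s,a)=\prod_ip^i(s'^i\mid s^i,a^i)$. The initial distribution is a product, and the reward couples the agents arbitrarily (Becker, Zilberstein, Lesser, & Goldman, 2004).

**Example 2 (Unobservable MDPs).** All label maps are constant.

**Example 3 (Truncated histories).** Take any Dec-POMDP with positive transition and observation probabilities. Append the last $q\ge1$ joint observations to its state, and label each agent by its own last $q$ observations. The result is mixing, and its label policies are the time-dependent policies with window $q$. Its reward table is indexed by the enlarged state, so the perturbations considered below may depend on the windows.

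The following fact is standard (Goldman & Zilberstein, 2004; Dibangoye, Amato, & Doniec, 2012).

**Lemma 1.** *In Examples 1 and 2, an optimal label policy is optimal among all history-dependent joint policies.*

*Proof.* In Example 2, every deterministic policy is a label policy. In Example 1, the agents' local trajectories are independent. If all policies except that of agent $i$ are fixed, then $i$ faces a discounted MDP on pairs $(s^i,t)$ with bounded rewards. It therefore has a deterministic best response that depends only on $(s^i,t)$. Replace the agents' policies by such responses, one at a time. □

### 2.2 Limitations of Current Results

Infinite-horizon Dec-POMDP algorithms with guarantees return $\epsilon$-optimal policies (Bernstein, Amato, Hansen, & Zilberstein, 2009; Dibangoye, Buffet, & Charpillet, 2014). Periodic controllers have been used as a heuristic policy class (Pajarinen & Peltonen, 2011). In unobservable MDPs, eventually periodic policies are $\epsilon$-optimal even for the long-run average (Chatterjee, Saona, & Ziliotto, 2022). Sondik (1978) obtained exact piecewise-linear values for POMDP policies under an assumption called finite transience. None of these results says how often an exact finite solution exists.

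Typical periodicity is a familiar theme in dynamical systems. Hunt and Ott (1996) conjectured it for optimal long-run averages. Contreras (2016) and Bochi and Zhang (2016) proved versions in which the objective is perturbed within an infinite-dimensional function space. A planner has only a finite reward table to perturb. Piecewise contractions are also typically periodic in several settings (Bruin & Deane, 2009; Nogueira, Pires, & Rosales, 2014). There the switching boundaries are part of the data, whereas ours are determined by the unknown value function.

Our proof borrows three ideas. Bounding the parameters at which a power series is small is the transversality method (Solomyak, 1995; Peres & Schlag, 2000). Freezing an entropy bound at one scale to control nearby parameters recalls Hochman and Shmerkin (2012), and is related to the universal projection theorems of Bárány, Simon, and Śpiewak (2024). Turning the rarity of near-ties into an exact algorithm follows smoothed analysis (Spielman & Teng, 2004; Beier & Vöcking, 2006).

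## 3. Near-Optimal Schedules Almost Never Branch

The argument uses only two properties of occupancy-state MDPs. Section 3.1 isolates them and states the theorem. Section 3.2 bounds the probability of a single branching, and Section 3.3 excludes all branchings.

### 3.1 Deterministic MDPs with Fading Memory

Let $X$ be a compact metric space and $D$ a finite set of actions, each acting by a continuous map $x\mapsto xd$. For a word $w$ over $D$, we write $xw$ for the state reached from $x$, $|w|$ for the length of $w$, and $w_{<t}$ for its first $t$ letters. Positions start at $0$. The reward is

$$R(x,d)=g(x,d)+\langle r,f(x,d)\rangle,$$

where $g$ and $f=(f_1,\dots,f_N)$ are fixed continuous functions. The parameter is $\lambda=(r,\gamma)\in\mathbb R^N\times[0,1)$.

We assume that there are constants $C_0$, $k$, $\kappa>0$ and $\theta\in(0,1)$ with the following properties.

- **Fading memory.** For all $x,x',w,d$,
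$$|g(xw,d)-g(x'w,d)|+\|f(xw,d)-f(x'w,d)\|_1\le C_0\theta^{|w|}.$$
- **Separation.** If $|w|\ge k$ and $d\ne d'$, then $\|f(xw,d)-f(xw,d')\|_\infty\ge\kappa$ for all $x$.

Fix a box $\Lambda=[-b,b]^N\times[0,\bar\gamma]$ with $\bar\gamma<1$, and enlarge $\theta$ so that $\theta\ge\bar\gamma$. Call a probability measure $\mu$ on $\Lambda$ *regular* if, for some $s\in(0,1]$, every cube of side $\rho$ has measure $O(\rho^{N+s})$. The uniform distribution is regular with $s=1$. Below, $C$ denotes constants that depend only on the system, $\Lambda$ and $\mu$. Its value may change between occurrences.

Let $V_\lambda$ be the optimal value function. The *loss* of action $d$ at $x$ is

$$\ell_\lambda(x,d)=V_\lambda(x)-R(x,d)-\gamma V_\lambda(xd)\ \ge 0.$$

For a word $e$ of length $n$, telescoping gives

$$V_\lambda(x)=\sum_{t<n}\gamma^t\big[R(xe_{<t},e_t)+\ell_\lambda(xe_{<t},e_t)\big]+\gamma^nV_\lambda(xe). \tag{2}$$

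For $\gamma>0$, an infinite sequence is therefore optimal exactly when all its losses vanish. For $\gamma=0$ we take this as the meaning of optimality.

**Lemma 2.** *The functions $V_\lambda$, $\lambda\in\Lambda$, are uniformly bounded. There is a constant $C_1$ such that, on $\Lambda$,*

$$|\ell_\lambda(x,d)-\ell_{\lambda'}(x,d)|\le C_1\|\lambda-\lambda'\|_\infty, \tag{3}$$

$$|\ell_\lambda(xw,d)-\ell_\lambda(x'w,d)|\le C_1\theta^{|w|}. \tag{4}$$

*Proof.* The series $\sum_t\bar\gamma^t$ and $\sum_tt\bar\gamma^{t-1}$ converge. So the return of a fixed action sequence is bounded and Lipschitz in $\lambda$, uniformly over sequences and starting states. By fading memory, its returns from $xw$ and $x'w$ differ by at most $C\theta^{|w|}$. These bounds pass to the supremum $V_\lambda$, and then to $\ell_\lambda$. □

**Definition 3.** A word $w$ is ***$\delta$-greedy*** at $\lambda$ if some $x\in X$ satisfies $\ell_\lambda(xw_{<t},w_t)\le\delta$ for all $t<|w|$. Let $L_n(\delta,\lambda)$ be the set of such words of length $n$.

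Every contiguous subword of a $\delta$-greedy word is $\delta$-greedy. For fixed $w$ and $\delta$, the parameters at which $w$ is $\delta$-greedy form a closed set, so all events below are measurable.

**Definition 4.** An ***$(n,\delta)$-fork*** at $\lambda$ is a tuple $(u,v,z,v',z')$ of words of length $n$ such that

$$v\ne v'\qquad\text{and}\qquad uvz,\ uv'z'\in L_{3n}(\delta,\lambda).$$

The parameter $\lambda$ is ***$(n,\delta)$-rigid*** if it has no such fork. It is ***rigid*** if this holds for some $n\ge1$ and $\delta>0$.

Rigidity is monotone: $(n,\delta)$-rigidity implies $(n',\delta')$-rigidity whenever $n'\ge n$ and $\delta'\le\delta$. Indeed, take two $\delta'$-greedy words of length $3n'$ with the same first $n'$ letters. Apply rigidity to their subwords starting at positions $0,1,\dots,3n'-3n$ in turn. The words then agree on their first $3n'-n\ge2n'$ letters.

**Theorem 1.** *For every regular $\mu$ there are $C,c>0$ such that*

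$$\mu\{\lambda:\lambda\text{ is not }(n,\theta^n)\text{-rigid}\}\le Ce^{-cn}\qquad\text{for all }n\ge1. \tag{5}$$

*The non-rigid parameters form a closed subset of $\mathbb R^N\times[0,1)$ of Hausdorff dimension at most $N$.*

### 3.2 The Probability of One Fork

We need a standard estimate that is uniform in the degree of a polynomial. Appendix A contains its proof.

**Lemma 3.** *Given $B,\kappa>0$ and $\bar\gamma<1$, there are $J$ and $C$ with the following property. Let $G$ be a polynomial whose coefficients have modulus at most $B$, with $|G(0)|\ge\kappa$. For every $\eta>0$, the set $\{\gamma\in[0,\bar\gamma]:|G(\gamma)|\le\eta\}$ is covered by $J$ intervals of length $C\eta^{1/J}$.*

**Lemma 4.** *There is $\beta>0$ such that every fixed tuple of five words of length $n$ is an $(n,\theta^n)$-fork with probability at most $Ce^{-3\beta n}$.*

*Proof.* By enlarging $C$ we may assume that $n$ is large, and in particular that $n\ge k$. Let the tuple be $(u,v,z,v',z')$ with $v\ne v'$, and put $\delta=\theta^n$.

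Let $w$ be the longest common prefix of $uvz$ and $uv'z'$, so that $n\le|w|<2n$. Let $e$ and $e'$ be the next $n$ letters of the two words. Then $e_0\ne e'_0$. Fix a reference state $\bar x$ and put $y=\bar xw$. None of these objects depends on $\lambda$.

Suppose that the tuple is a fork at $\lambda$. The two words may be greedy from different starting states. However, by (4), all losses along $e$ and $e'$ from the common state $y$ are at most $C\delta$. Apply (2) to both words and subtract. Since $\gamma^n\le\delta$, we obtain $|F(\lambda)|\le C\delta$, where

$$F(r,\gamma)=\sum_{t<n}\gamma^t\big[R(ye_{<t},e_t)-R(ye'_{<t},e'_t)\big]=G_0(\gamma)+\sum_{j=1}^Nr_jG_j(\gamma).$$

The $G_j$ are polynomials with uniformly bounded coefficients. Hence they and $F$ are $C$-Lipschitz on $\Lambda$. By separation, some $j\ge1$ satisfies $|G_j(0)|\ge\kappa$. Fix this $j$ and put $\eta=\delta^{s/2}$.

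First consider the parameters with $|G_j(\gamma)|\le\eta$. By Lemma 3 they lie in $J$ slabs of width $\rho=C\eta^{1/J}$. Each slab is covered by $C\rho^{-N}$ cubes of side $\rho$. Their total measure is thus at most $C\eta^{s/J}$.

For the remaining parameters, cover $\Lambda$ by a grid of boxes with sides between $\delta/2$ and $\delta$. The boxes form at most $C\delta^{-N}$ columns parallel to the $r_j$-axis. Suppose that a box contains a point with $|F|\le C\delta$ and $|G_j|>\eta$. Then its center satisfies $|F|\le C\delta$, with a larger $C$, and $|G_j|\ge\eta/2$. Along the axis of its column, $F$ is affine with constant slope $G_j$. So each column contains at most $C/\eta$ such boxes, and their total measure is at most

$$C\delta^{-N}\eta^{-1}\delta^{N+s}=C\delta^{s/2}.$$

Both contributions are bounded by a constant times a fixed positive power of $\theta^n$. □

### 3.3 Excluding All Forks

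There are $|D|^{5n}$ tuples, and $\beta$ may be much smaller than $\log|D|$. We therefore have to reduce the number of tuples that matter.

**Definition 5.** A parameter $\lambda$ is ***$(m,h)$-thin*** if $|L_m(\theta^m,\lambda)|\le e^{hm}$.

Fix an integer $K\ge2$ with $K\beta\ge(N+1)\log(1/\theta)$.

**Lemma 5.** *Let $m\ge1$, $h\ge0$ and $n=Km$. Outside a set of measure at most $Ce^{-\beta n}$, every $(m,h)$-thin parameter has at most $e^{(5h-\beta)n}$ forks of type $(n,\theta^n)$. The constant $C$ does not depend on $m$ or $h$.*

*Proof.* Partition $\Lambda$ into cells of diameter at most $(1-\theta)\theta^m/C_1$. This takes at most $C\theta^{-(N+1)m}\le Ce^{\beta n}$ cells.

Consider a cell $Q$ that contains a thin parameter $\lambda_0$. Let $W$ be the set of concatenations of $K$ words from $L_m(\theta^m,\lambda_0)$. Then $|W|\le e^{hn}$. By (3), a word that is $\theta^n$-greedy at any $\lambda\in Q$ is greedy at $\lambda_0$ with tolerance

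$$\theta^n+(1-\theta)\theta^m\le\theta^m.$$

Hence $L_n(\theta^n,\lambda)\subseteq W$ for all $\lambda\in Q$. Every fork at every point of $Q$ therefore belongs to the single set $W^5$.

By Lemma 4, the integral over $Q$ of the number of forks is at most $Ce^{5hn}e^{-3\beta n}$. By Markov's inequality, the points of $Q$ with more than $e^{(5h-\beta)n}$ forks have measure at most $Ce^{-2\beta n}$. Summing over the cells proves the lemma. □

The next lemma turns a shortage of forks into a shortage of words.

**Lemma 6.** *Let $n=Km\ge30(\log2)/\beta$. Suppose that $\lambda$ is $(m,h)$-thin and has at most $e^{(5h-\beta)n}$ forks of type $(n,\theta^n)$.*

*a. If $h<\beta/5$, then $\lambda$ is $(n,\theta^n)$-rigid.*

*b. If $h\ge\beta/5$, then $\lambda$ is $(3n,\,h-\beta/36)$-thin.*

*Proof.* In case (a) the number of forks is less than one.

In case (b), write $L_n$ and $L_{3n}$ for the sets of $\theta^n$-greedy words at $\lambda$ of these lengths. Cutting words into $K$ blocks shows that $|L_n|\le e^{hn}$. Let $\Pi$ be the number of ordered pairs in $L_{3n}$ with the same first $n$ letters. Grouping words by this prefix, the Cauchy–Schwarz inequality gives

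$$|L_{3n}|^2\le|L_n|\,\Pi.$$

A pair $(uvz,uv'z')$ with $v=v'$ is described by four words of $L_n$. Every other pair is a fork. Therefore

$$|L_{3n}|^2\le e^{hn}\big(e^{4hn}+e^{(5h-\beta)n}\big)\le2e^{(6h-\beta/5)n}\le e^{(6h-\beta/6)n}.$$

The middle inequality uses $h\ge\beta/5$, and the last uses the lower bound on $n$. Thus $|L_{3n}|\le e^{3n(h-\beta/36)}$. Finally, $L_{3n}(\theta^{3n},\lambda)\subseteq L_{3n}$. □

*Proof of Theorem 1.* Put $h_j=\log|D|-j\beta/36$, and let $j^*\ge0$ be the first index with $h_{j^*}<\beta/5$. Given a large $n$, set

$$m_0=\left\lfloor\frac{n}{K(3K)^{j^*}}\right\rfloor,\qquad m_j=(3K)^jm_0.$$

Remove the exceptional sets of Lemma 5 for the pairs $(m_j,h_j)$ with $0\le j\le j^*$. Their total measure is at most $C(j^*+1)e^{-\beta Km_0}$. Since $j^*$ does not depend on $n$, this is at most $Ce^{-cn}$ for some $c>0$.

Every parameter is $(m_0,h_0)$-thin. By Lemma 6b and induction, every remaining parameter is $(m_j,h_j)$-thin for all $j\le j^*$. By Lemma 6a it is $(Km_{j^*},\theta^{Km_{j^*}})$-rigid. Since $Km_{j^*}\le n$, monotonicity gives (5). Small values of $n$ are absorbed into $C$.

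By (3), all parameters close to an $(n,\delta)$-rigid one are $(n,\delta/2)$-rigid. Hence the set $E$ of non-rigid parameters is closed.

By (5), every regular measure gives $E\cap\Lambda$ measure zero. Frostman's lemma states that a compact set of Hausdorff dimension greater than $a$ carries a probability measure under which every ball of radius $\rho$ has mass $O(\rho^a)$ (Mattila, 1995, Theorem 8.8). If $E\cap\Lambda$ had dimension greater than $N$, it would thus carry a regular measure, which is impossible. Countably many boxes cover the parameter space, so $E$ has dimension at most $N$. □

## 4. Optimally Solving Infinite-Horizon Occupancy-State MDPs

We now return to labeled Dec-POMDPs. Section 4.1 describes their typical solutions, and Section 4.2 shows how to compute them.

### 4.1 Periodicity and Piecewise Linearity

Fix $\bar\gamma<1$. A *$\sigma$-perturbed instance* is obtained by drawing $(r,\gamma)$ uniformly from an arbitrary cube of side $\sigma$ inside $[-1,1]^{S\times A}\times[0,\bar\gamma]$.

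**Theorem 2 (Typical exact periodicity).** *Fix the states, actions, labels and a mixing transition model. There is a closed set $E\subset\mathbb R^{S\times A}\times[0,1)$ of Hausdorff codimension at least one such that every $(r,\gamma)\notin E$ has the following properties.*

*a. There are $n$ and $\varphi:D^n\to D$ such that every optimal label policy, from every initial occupancy state, satisfies (1). It is eventually periodic, and its transient and period have total length at most $|D|^n$.*

*b. The function $V$ is the maximum of at most $|D|^n$ linear functions.*

*c. Each $V_T$ is the maximum of a number of linear functions that is bounded independently of $T$.*

*d. The same $n$ and $\varphi$ work for all sufficiently close $(p,r,\gamma)$.*

*Moreover, let $0<\epsilon\le1/2$. With probability at least $1-\epsilon$, a $\sigma$-perturbed instance has $n=O(\log(1/(\sigma\epsilon)))$, and the bounds in (a)–(c) are $(\sigma\epsilon)^{-O(1)}$. The implied constants depend only on the fixed data and $\bar\gamma$.*

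*Proof.* Let $X$ be the occupancy simplex, and put $g=0$ and $f_{s,a}(\xi,d)=\xi(s)\mathbf 1\{d(s)=a\}$. Write $P_w$ for the product of the matrices along a word $w$. A stochastic matrix with all entries at least $\kappa$ contracts total variation by a factor of at most $1-\kappa$. Hence

$$\|\xi P_w-\xi'P_w\|_1\le2(1-\kappa)^{\lfloor|w|/k\rfloor}, \tag{6}$$

which gives fading memory. After $k$ or more steps, every state has probability at least $\kappa$. Distinct decision rules differ at some state, so separation holds too. Let $E$ be the set from Theorem 1, and let $\lambda=(r,\gamma)$ be $(n,\delta)$-rigid.

(a) If $u\in D^n$ begins a word of $L_{3n}(\delta,\lambda)$, let $\varphi(u)$ be the next letter of that word. This is unambiguous by rigidity. Define $\varphi$ arbitrarily elsewhere. Every finite subword of an optimal policy is $\delta$-greedy, so (1) holds. The blocks $(d_t,\dots,d_{t+n-1})$ then evolve deterministically in a set of size $|D|^n$.

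(b) At most $|D|^n$ sequences satisfy (1). The return of each is linear in the initial occupancy state, and at every occupancy state one of them is optimal.

(c) Choose $n'\ge1$ with $2\|r\|_\infty\gamma^{n'}/(1-\gamma)\le\delta$. We have $\|V-V_j\|_\infty\le\|r\|_\infty\gamma^j/(1-\gamma)$. So a $T$-step policy that satisfies the finite-horizon Bellman equations has loss at most $\delta$ whenever at least $n'$ steps remain. It therefore obeys (1) for $n\le t\le T-n'-2n$. At most $|D|^{3n+n'}$ words of length $T$ do so, and $V_T$ is the maximum of their returns.

(d) The losses along a word of length $3n$ are jointly continuous in the starting state and in $(p,r,\gamma)$. By compactness, for nearby models every $\delta/2$-greedy word of length $3n$ belongs to the original $L_{3n}(\delta,\lambda)$. These models are therefore rigid, with the same $\varphi$.

Finally, apply (5) to the uniform distribution on the box. A $\sigma$-perturbed instance fails to be $(n,\theta^n)$-rigid with probability at most $C\sigma^{-(N+1)}e^{-cn}$, where $N=|S||A|$. This is at most $\epsilon$ for some $n=O(\log(1/(\sigma\epsilon)))$. For $\delta=\theta^n$ we can take $n'=n+O(1)$. □

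When labels lose nothing, the theorem describes the unrestricted optimum.

**Corollary 1.** *Fix the numbers of agents, local states and actions. For an open, dense set of discounted transition-independent Dec-MDPs of full Lebesgue measure, finite-state controllers are exactly optimal among all history-dependent joint policies. Each agent needs only its current local state and an eventually periodic counter. The same holds for unobservable MDPs.*

*Proof.* Almost every choice of local transition probabilities is strictly positive, and hence mixing. Among such choices, the rigid triples $(p,r,\gamma)$ form an open set by the proof of Theorem 2d. For each $p$, its section has full measure. Fubini's theorem gives full measure overall, and hence density. Now apply Theorem 2a and Lemma 1. □

### 4.2 An Exact Algorithm

The algorithm does not need to know whether its input is rigid. It searches for a finite certificate.

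#### 4.2.1 Algorithm Description

Scale the rewards so that $\|r\|_\infty\le1$. Fix any rational occupancy state $\bar\xi$, and put

$$\epsilon_n=\frac{2\gamma^n+4(1-\kappa)^{\lfloor n/k\rfloor}}{1-\gamma}.$$

**Algorithm 1.** For $n=1,2,\dots$, perform the following steps.

1. For every $u\in D^n$ and $d\in D$, put $y=\bar\xi P_u$ and compute by enumeration
$$\hat\ell(u,d)=V_n(y)-R(y,d)-\gamma V_{n-1}(yP_d).$$
2. Call a word of length $4n$ *admissible* if each of its subwords $ud$ of length $n+1$ satisfies $\hat\ell(u,d)\le\epsilon_n$.
3. Test whether the first $2n$ letters of an admissible word always determine its next letter. If they do not, continue with the next $n$.
4. Otherwise let $\psi:D^{2n}\to D$ give this next letter, with arbitrary values where it is undefined. Solve the linear system
$$\alpha_u=r^{u_0}+\gamma P_{u_0}\,\alpha_{u_1\cdots u_{2n-1}\psi(u)}\qquad(u\in D^{2n}),$$
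where $r^d(s)=r(s,d(s))$. Return $\psi$ and the vectors $\alpha_u$.

#### 4.2.2 Convergence Guarantees

**Theorem 3.** *Consider a mixing model. If Algorithm 1 stops, then $V(\xi)=\max_u\langle\xi,\alpha_u\rangle$ for every $\xi$, and extending a maximizing word $u$ by $\psi$ gives a label policy of value $V(\xi)$. The algorithm stops for every $(r,\gamma)\notin E$. On a $\sigma$-perturbed instance, it uses $(\sigma\epsilon)^{-O(1)}$ arithmetic operations and comparisons with probability at least $1-\epsilon$.*

*Proof.* The loss is $2/(1-\gamma)$-Lipschitz in the occupancy state for the $\ell_1$ norm. Truncating the lookahead as in step 1 changes it by at most $2\gamma^n/(1-\gamma)$. Together with (6), this gives

$$|\hat\ell(u,d)-\ell_\lambda(\xi P_u,d)|\le\epsilon_n\qquad\text{for every }\xi. \tag{7}$$

So every subword of length $4n$ of an optimal policy is admissible. If the test succeeds, every optimal policy is generated by $\psi$ from its first $2n$ letters. The system in step 4 is a contraction equation, and its unique solution evaluates all the policies generated by $\psi$. This proves correctness.

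Now suppose that $\lambda$ is $(n_1,\delta)$-rigid. Let $n\ge n_1$ satisfy $2\epsilon_n\le\delta$. By (7), the last $3n$ letters of an admissible word form a $\delta$-greedy word. They contain the subword of length $3n_1$ that starts at position $2n-n_1$. By rigidity, the letter at position $2n$ is determined by the preceding $n_1$ letters, so the test succeeds.

If $\delta=\theta^{n_1}$, this happens by $n=n_1+O(1)$. Iteration $n$ takes $2^{O(n)}$ operations. The last assertion now follows from (5), as in Theorem 2. □

For rational input the output is rational, and Gaussian elimination in step 4 keeps the bit cost polynomial in $|D|^n$ and the input length. By (3), rounding a perturbed instance to $O(\log(1/(\sigma\epsilon)))$ bits preserves rigidity with half the tolerance. The running-time bound therefore also holds for finite-precision perturbations.

## 5. Limits of Typical Periodicity

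This section shows that exceptional instances are unavoidable, that the tail bound has the right form, and that both structural assumptions are needed.

### 5.1 Exceptional Instances

We first check that mixing does not remove undecidability. The proof combines the approach of Madani et al. (2003) with the embedding of Turakainen (1969).

**Proposition 1.** *It is undecidable whether the optimal value is positive, even for unobservable MDPs or two-agent transition-independent Dec-MDPs with strictly positive rational transitions and $\gamma=1/2$.*

*Proof.* Take rational stochastic $q\times q$ matrices $M_a$, an initial distribution $\pi$, a vector $v\in\{0,1\}^q$ and a threshold $\tau\in(0,1)$. It is undecidable whether some word $w$ has $\pi M_wv>\tau$ (Paz, 1971; Madani et al., 2003).

Let $\upsilon$ be the uniform distribution on $2q$ states, and let $U$ be the matrix all of whose rows equal $\upsilon$. Action $a$ has reward zero and transition matrix

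$$U+\frac1{4q}\begin{pmatrix}M_a&-M_a\\-M_a&M_a\end{pmatrix}.$$

An extra action, *collect*, has matrix $U$ and reward vector $(v-\tau\mathbf 1,\ \tau\mathbf 1-v)$. Start from $\upsilon+(\pi,-\pi)/(4q)$.

After a word $w$ of ordinary actions, the occupancy state is $\upsilon$ plus a positive multiple of $(\pi M_w,-\pi M_w)$. Collecting then earns a positive multiple of $\pi M_wv-\tau$. Afterwards the occupancy state stays at $\upsilon$ and all expected rewards are zero. So the value is positive exactly when a suitable word exists.

For the two-agent version, let agent 2 observe and control this chain. Give agent 1 a single local state and the same actions, and subtract $5$ whenever their actions differ. From a first mismatch onward, the discounted return is at most $-3$, while matching forever earns at least $-2$. Agent 2 therefore follows the action sequence of agent 1, and the value is unchanged. □

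The next example uses the threshold map of Nagumo and Sato (1972).

**Proposition 2.** *There is a mixing model with two states and two actions for which uniformly random parameters admit no recurrence (1) of order $n$ with probability $\Omega(4^{-n})$.*

*Proof.* Let $S=A=\{0,1\}$, with a constant label and $p(1\mid s,a)=(1+s+a)/4$. The probability $x$ of state 1 evolves by $x\mapsto(1+x+a)/4$.

At $\gamma=0$ and $r(s,a)=a(1/3-s)$, the advantage of action 1 over action 0 is $1/3-x$. For nearby parameters this advantage has slopes in $[-2,-1/2]$, because $V$ is uniformly Lipschitz and enters with the factor $\gamma$. It thus has a unique zero $\tau(\lambda)$, which is Lipschitz in $\lambda$. Action 1 is optimal below this threshold and action 0 above it.

Adding a small constant of either sign to $r(\cdot,1)$ moves $\tau$ across $1/3$. By continuity, it crosses a fixed interval around $1/3$ along all nearby parallel segments. Since $\tau$ is Lipschitz, the event $0<\tau-1/3<4^{-n-2}$ has probability $\Omega(4^{-n})$.

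On this event, start at $x=1/3$. Action 1 makes $x-1/3$ at least $1/4$, and action 0 divides it by four. So the optimal policy has runs of zeros that are finite but longer than $n$. The word $0^n$ is then followed sometimes by 0 and sometimes by 1. □

The same example shows that typical periods cannot be bounded in terms of the size of the model.

### 5.2 The Role of the Assumptions

Without mixing, aperiodicity can be stable. Our example is a search problem of the kind studied by Matula (1964).

**Proposition 3.** *There is a non-mixing model in which, for an open set of parameters, no optimal label policy is eventually periodic.*

*Proof.* There is one agent, and the states are $1$, $2$ and an absorbing state. The label reveals only whether absorption has occurred. Action 1 absorbs state 1 with probability $1/2$, and action 2 absorbs state 2 with probability $2/3$. Otherwise the state is unchanged. Start uniformly on $\{1,2\}$. Let $0<\gamma<1/10$, and let each reward be within $1/10$ of $\mathbf 1\{s=a\}$.

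Put $m=\xi(1)+\xi(2)$. The mass that is already absorbed does not affect the comparison of the two actions at the other label. The advantage of action 1 there differs from $\xi(1)-\xi(2)$ by at most

$$\frac m5+2\cdot\frac1{10}\cdot\frac{11}{9}\,m<\frac m2.$$

Hence action 1 is forced when $\xi(1)/\xi(2)\ge3$, and action 2 is forced when this ratio is at most $1/3$. The two actions multiply the ratio by $1/2$ and $3$, so it stays in $[1/6,9]$. A periodic tail would require $2^j=3^{j'}$ for nonnegative integers $j,j'$ that are not both zero. □

Piecewise linearity also fails if an agent may use its whole history of informative observations.

**Proposition 4.** *There is a POMDP with positive transition and observation probabilities whose value function has infinitely many kinks, for every $\gamma\in(0,1)$ and almost every reward in an open set.*

*Proof.* A binary state flips with probability $1/10$ regardless of the action, and it is observed correctly with probability $2/3$. The posterior odds evolve by $\phi_\pm(y)=2^{\pm1}(9y+1)/(y+9)$. Take two actions, each strictly better in one state, with indifference at odds $y_0\in(1/3,3)$.

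The images of $[1/3,3]$ under the two maps are $[6/7,14/3]$ and $[3/14,7/6]$, and together they cover $[1/3,3]$. So there is a sequence $(y_j)$ in this interval with $y_j\in\{\phi_+(y_{j+1}),\phi_-(y_{j+1})\}$. Each nonempty composition of the maps has at most two fixed points. The $y_j$ are therefore distinct, except for countably many values of $y_0$.

Actions do not affect the future. Thus the value is a discounted sum, over observation sequences, of the best immediate reward against the unnormalized posterior. Each term is convex in the initial belief, and for each $j$ some term has a kink at odds $y_j$. Kinks of convex functions do not cancel. □

## 6. Discussion

We comment on the reach of the method and on what it leaves open.

### 6.1 Other Control Problems

Theorem 1 uses neither linear dynamics nor convexity. Take any finite family of contractions of a compact metric space, with any Lipschitz reward $g$. Let $f(x,d)$ be the indicator vector of $d$, so that $r$ assigns a price to each action. Both assumptions of Section 3.1 then hold. By the proof of Theorem 2a, every optimal control is eventually periodic for all prices and discount factors outside a closed set of codimension at least one.

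### 6.2 Remaining Questions

Discounting is used twice. It makes the distant future negligible in (2), and it supplies the variable in Lemma 3. Our results therefore do not cover $\gamma=1$, and they do not treat every prescribed discount factor. In particular, they do not settle the period-three conjecture for the undiscounted tiger instance.

For a general Dec-POMDP, optimality is relative to the chosen labels. Proposition 4 shows that some such restriction is needed. Finally, the exponent in the running time grows quickly with the size of the model, its mixing time and $1/(1-\bar\gamma)$. We do not claim that Algorithm 1 is practical in its enumerative form.

## 7. Conclusion

Discounted occupancy-state MDPs over a fixed label set are undecidable in the worst case, even with strictly positive transitions. We have shown that, under mixing, the instances without a finite exact solution lie in a closed set of codimension at least one. All other instances have eventually periodic optimal policies and piecewise-linear value functions, and a finite computation finds and certifies both. For transition-independent Dec-MDPs and unobservable MDPs, this solves almost every discounted infinite-horizon instance exactly, with no restriction on the policies.

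## Appendix A. Proof of Lemma 3

Choose radii $\bar\gamma<a_1<a_2<1$. On the complex disc $|z|\le a_2$ we have $|G|\le M:=B/(1-a_2)$. Let $z_1,\dots,z_j$ be the zeros of $G$ in $|z|\le a_1$, with multiplicity. Jensen's formula gives $j\log(a_2/a_1)\le\log(M/\kappa)$. So $j\le J$ for an integer $J\ge1$ that does not depend on $G$.

Write $G(z)=H(z)\prod_{i\le j}(z-z_i)$. The maximum principle gives $|H|\le M':=M(a_2-a_1)^{-J}$ on $|z|\le a_2$. Also $|H(0)|\ge\kappa$, since every $|z_i|<1$. The function $\log(M'/|H|)$ is nonnegative and harmonic on $|z|<a_1$. By Harnack's inequality, $|H|\ge b_0$ on $[0,\bar\gamma]$ for some $b_0>0$ that does not depend on $G$.

Suppose that $|G(\gamma)|\le\eta<b_0$. Then $j\ge1$, and some $i$ satisfies

$$|\gamma-z_i|\le(\eta/b_0)^{1/j}\le(\eta/b_0)^{1/J}.$$

This gives the required intervals with $C=2b_0^{-1/J}$. If $\eta\ge b_0$, a single interval of that length covers $[0,\bar\gamma]$. □
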